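# Sections of Cubes and Counting Inseparable Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many labelings of $n$ points in $\mathbb R^d$ must defeat a soft margin classifier, in the sense that the reduced convex hulls of the two classes intersect. We determine the worst-case fraction, up to a factor $2^{O(d)}$, for all $n$ and $d$ and every weight bound $1/k$. The proof counts disjoint faces of a cube that meet a subspace. It also gives the dependence on dimension in Beck's reverse Littlewood–Offord theorem.

## 1 Introduction

A *labeling* of points $x_1,\dots,x_n$ in $\mathbb R^d$ marks each point as positive or negative. A hyperplane separates the two classes exactly when their convex hulls are disjoint. Cover [8] showed that the number of separable labelings is the same for all point sets in general position, namely $2\sum_{i=0}^{d}\binom{n-1}{i}$. Thus inseparable labelings appear at $n=d+2$ and form a majority once $n>2d+2$.

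A soft margin Support Vector Machine (SVM) works instead with *reduced convex hulls*, in which no point may have weight greater than a parameter $\mu$ [5, 9]. Bern and Eppstein [6] described these hulls as cross-sections of zonotopes. They proposed the value of $\mu$ at which the two hulls first touch as a measure of separability, and showed how to compute it. To calibrate such a measure, one would like to know how it is distributed over the labelings of a fixed point set. Unlike Cover's count, this distribution depends on the points. We therefore ask for the smallest possible number of labelings whose reduced convex hulls intersect.

In this paper, we answer this question up to a constant in the base of an exponential. Let $\mu=1/k$. Each class needs $k$ points for its reduced hull to be nonempty, which leaves $s=n-2k$ points to spare. If $s<d$, there may be no inseparable labeling. If $s\ge d$, then for every point set the inseparable labelings make up a fraction at least
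$$
\left(c\,\min\left\{1,\ \frac{s+1}{\sqrt{n(d+1)}}\right\}\right)^{d+1}
$$
of all labelings, where $c>0$ is an absolute constant. For some point sets the same expression, with 16 in place of $c$, is an upper bound. Our value of $c$ is far too small for statistical use. The interest of the result is that it has the correct form in all three parameters at once.

We know of no earlier work on this count. (Gärtner, Jaggi, and Maria [10] count something different, the sets of support vectors that occur for one labeling as $\mu$ varies.) Two classical results come closest. Bárány and Lovász [2] proved that a simple centrally symmetric polytope of dimension $m$ has at least $2^m$ vertices. As we explain in Section 2, this gives a fraction $(\Omega(d/n))^{d+1}$, roughly the square of the right answer when $s=d$. Beck [3] proved that a randomly signed sum of $n$ unit vectors in $\mathbb R^D$ has length at most $\sqrt D$ with probability at least $c_Dn^{-D/2}$; see [11, 12] for recent work on this *reverse Littlewood–Offord problem*. Beck's power of $n$ matches ours. His theorem, however, measures balance by a norm, whereas we need exact balance with no assumption on the lengths of the vectors. Our method shows that the best $c_D$ is $(\Theta(\sqrt D))^D$ for $n\ge D$.

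The proof uses the floating variables of Beck and Fiala [4], moved by least-squares steps like those of the Gram–Schmidt walk of Bansal et al. [1]. Those methods find one good signing. We follow both outcomes of each step, and use a potential function to count the leaves of the resulting tree.

## 2 Formulations of Separability

We follow the notation of [6]. The labels are $y_i=\pm1$, and $I_+$ and $I_-$ are the two classes. The reduced convex hulls are
$$
H_{\pm\mu}=\Bigl\{\sum_{i\in I_\pm}\alpha_ix_i \Bigm| \sum_{i\in I_\pm}\alpha_i=1,\ \ 0\le\alpha_i\le\mu\Bigr\}.
$$
We call $y$ *$\mu$-inseparable* if $H_{+\mu}$ and $H_{-\mu}$ have a common point. Let $D=d+1$ and $v_i=(x_i,1)\in\mathbb R^D$, and define
$$
Q=\Bigl\{\beta\in[-1,1]^n \Bigm| \sum_i\beta_iv_i=0\Bigr\}.
$$
Polytope $Q$ is a central section of the cube, of codimension at most $D$, and it does not depend on the labels. The *deficit* of $\beta\in Q$ is $\sum_i(1-|\beta_i|)$. We say that $\beta$ *agrees* with $y$ if $y_i\beta_i\ge0$ for all $i$, and we write $\Delta(y)$ for the least deficit of a point of $Q$ agreeing with $y$.

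**Lemma 1.** *Labeling $y$ is $\mu$-inseparable if and only if $\Delta(y)\le n-2/\mu$.*

*Proof.* Given weights $\alpha_i$ for a common point of the two hulls, set $\beta_i=y_i\alpha_i/\mu$. Conversely, suppose that $\beta\in Q$ agrees with $y$ and that $\sum_i|\beta_i|\ge2/\mu$. The last coordinate of $\sum_i\beta_iv_i=0$ shows that the $|\beta_i|$ have the same sum $T\ge1/\mu$ over each class. The weights $\alpha_i=|\beta_i|/T$ then give a common point. ∎

So the zero-margin value of $\mu$ studied in [6] is $2/(n-\Delta(y))$, and we are asking about the lower tail of $\Delta$.

The typical size of $\Delta$ follows from standard arguments. By linear programming duality, $n-\Delta(y)$ is the least total hinge loss of an affine classifier, so $\Delta(y)=\max_w\sum_i\min(1,y_i\,w\cdot v_i)$. Truncating $w\cdot v_i$ to $[-1,1]$ does not decrease any term, and the truncated function is an average of sign functions of half-spaces. The usual VC bound [13, Section 8.3] therefore shows that the mean of $\Delta$ is $O(\sqrt{nD})$. Hence most labelings are inseparable once $s$ exceeds a large multiple of $\sqrt{nD}$. This argument says nothing about smaller $s$.

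The theorem of Bárány and Lovász gives a first bound for small $s$. For generic $v_i$, polytope $Q$ is simple, so it has at least $2^{n-D}$ vertices. Each vertex has $D$ coordinates strictly between $-1$ and $1$, and at most $\binom nD$ vertices agree with any one labeling. Hence $\Delta\le D$ for a fraction at least $2^{-D}/\binom nD$ of the labelings.

Our upper bounds come from the following estimate.

**Lemma 2.** *Divide $n\ge D$ independent uniform signs into $D$ groups whose sizes differ by at most one, and let $z_1,\dots,z_D$ be the group sums. For every integer $s\ge0$,*
$$
\Pr\Bigl[\sum_j|z_j|\le s\Bigr]\le\left(\frac{8(s+D)}{\sqrt{nD}}\right)^D .
$$

*Proof.* A sum of $q$ signs takes any given value with probability at most $q^{-1/2}$, and each group has $q\ge n/(2D)$. At most $2^D\binom{s+D}{D}\le(2e(s+D)/D)^D$ integer vectors satisfy the inequality. Multiply these bounds and use $2\sqrt2\,e<8$. ∎

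## 3 Branching Inside a Section of the Cube

In this section $v_1,\dots,v_n$ may be any vectors in $\mathbb R^D$, with $Q$ defined as above. We shall start at the center of $Q$ and decide the signs of the coordinates one at a time, adjusting the other coordinates so as to remain in $Q$. The first lemma finds a coordinate for which the adjustment is small. For $m>D$, write $\lambda=\lambda(m)=D/(m-D)$.

**Lemma 3.** *Let $U$ be a set of $m>D$ indices with positive weights $c_l$. There are an index $i\in U$ and a vector $u$ supported on $U$ such that*
$$
u_i=1,\qquad \sum_lu_lv_l=0,\qquad \sum_{l\in U\setminus i}c_lu_l^2\le\lambda c_i .
$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^U$ onto the subspace $\{z\mid\sum_l z_lv_l/\sqrt{c_l}=0\}$. Its trace is at least $m-D$, so some diagonal entry satisfies $\Pi_{ii}\ge(m-D)/m$. The vector $z=\Pi e_i/\Pi_{ii}$ has $z_i=1$ and $\|z\|^2=1/\Pi_{ii}\le1+\lambda$. Set $u_l=z_l\sqrt{c_i/c_l}$. ∎

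The adjustments bias the later decisions. A coordinate that has drifted to $a$ costs about $a^2/2$ in entropy if we round it to $\pm1$ without changing its mean. We can avoid part of this cost by stopping short of $\pm1$, which adds to the deficit instead. A parameter $t\in[0,1/8]$ will control this trade.

Let $g_t(a)=\min(1,a^2/t^2)$ for $t>0$, and let $g_0(a)=1$. Define $\varphi_t$ by $\varphi_t''=g_t$ and $\varphi_t(0)=\varphi_t'(0)=0$. Then $\varphi_0(a)=a^2/2$, and $\varphi_t(a)$ is nonincreasing in $t$. For $t>0$,
$$
\varphi_t(a)=\begin{cases}a^4/(12t^2)&\text{if }|a|\le t,\\ t^2/12+t(|a|-t)/3+(|a|-t)^2/2&\text{if }|a|\ge t.\end{cases}
$$
Writing $x_+=\max(x,0)$, we have in all cases
$$
\varphi_t(a)\ \ge\ \tfrac12(|a|-t)_+^2+\tfrac1{12}t^2g_t(a)^2. \tag{1}
$$
For a point $\beta\in Q$ and a set $U$ of indices, our potential is
$$
\Phi_t(\beta,U)=\sum_{l\in U}\bigl(\ln2-p_t(\beta_l)\bigr),\qquad\text{where } p_t(a)=\varphi_t(a)+16a^4 .
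$$
The quartic term absorbs higher-order errors. It also makes the contribution of a coordinate negative once $|\beta_l|\ge1/2$, so that we can abandon such a coordinate at no cost.

Below, $h(q)=-q_+\ln q_+-q_-\ln q_-$ denotes entropy, and $C$ is a sufficiently large absolute constant.

**Lemma 4.** *Let $\beta\in Q$ and $0\le t\le1/8$. Let $U$ be a set of $m>600D$ indices with $|\beta_l|<1/2$ for all $l\in U$. Then there are an index $i\in U$, points $\beta^+,\beta^-\in Q$ equal to $\beta$ outside $U$, and positive probabilities $q_++q_-=1$, such that $\pm\beta_i^\pm\ge1-4t$ and*
$$
h(q)+q_+\Phi_t(\beta^+,U\setminus i)+q_-\Phi_t(\beta^-,U\setminus i)\ \ge\ \Phi_t(\beta,U)-\varepsilon(m,t). \tag{2}
$$
*Here $\varepsilon(m,0)=\lambda/2+C\lambda^2$, and $\varepsilon(m,t)=C\lambda^2/t^2$ for $t>0$.*

*Proof.* Note that $\lambda<1/599$. Take $i$ and $u$ from Lemma 3, using the weights
$$
c_l=\tfrac12+128\beta_l^2\quad\text{if }t=0,\qquad\qquad c_l=g_t(\beta_l)+14\lambda/t^2\quad\text{if }t>0 .
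$$
Write $a=\beta_i$, $g=g_t(a)$, and $S=\sum_{l\ne i}u_l^2$. Since $S\le\lambda c_i/\min_lc_l$, we have
$$
S\le65\lambda\quad\text{if }t=0,\qquad\qquad S\le t^2g/14+\lambda\quad\text{if }t>0. \tag{3}
$$
In either case $S\le1/9$.

Let $\gamma=\operatorname{sign}(a)(|a|-t)_+$, and let $\sigma$ be a random sign taking the values $\pm1$ with probabilities $q_\pm=(1\pm\gamma)/2$. Set
$$
X=(1-2t)(\sigma-\gamma),\qquad\beta^\sigma=\beta+Xu .
$$
Then $\mathbf EX=0$, $|X|\le3/2$, $\mathbf EX^2\le1$, and $\mathbf EX^4\le(1-\gamma^2)(1+3\gamma^2)\le2$.

We first check that $\beta^\sigma\in Q$. Each coordinate other than $i$ moves by at most $\frac32\sqrt S\le\frac12$, so it stays in $[-1,1]$. Coordinate $i$ becomes $(1-2t)\sigma+(a-\gamma)+2t\gamma$. The last two terms each have absolute value at most $t$, so $1-4t\le\sigma\beta_i^\sigma\le1$.

Inequality (2) says that $J-B\le\varepsilon(m,t)$, where
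$$
J=\sum_{l\in U\setminus i}\mathbf E\bigl[p_t(\beta_l+Xu_l)-p_t(\beta_l)\bigr],\qquad B=p_t(a)-\bigl(\ln2-h(q)\bigr).
$$
We have $\ln2-h(q)=\sum_{j\ge1}\gamma^{2j}/(2j(2j-1))\le\gamma^2/2+\gamma^4$. Together with (1), this gives
$$
B\ \ge\ t^2g^2/12+15a^4. \tag{4}
$$
To bound the quartic part of $J$, use $4bY^3\le2b^2Y^2+2Y^4$ with $Y=Xu_l$ and $b=\beta_l$. Since $\mathbf EY=0$, we obtain
$$
16\,\mathbf E\bigl[(\beta_l+Xu_l)^4-\beta_l^4\bigr]\le128\beta_l^2u_l^2+96u_l^4. \tag{5}
$$

First assume $t=0$. The quadratic part of $p_0$ contributes at most $u_l^2/2$ for each $l$. So by (3) and (5),
$$
J\le\sum_{l\ne i}c_lu_l^2+96S^2\le\lambda/2+128\lambda a^2+96(65\lambda)^2 .
$$
Since $128\lambda a^2\le15a^4+(64\lambda)^2/15$, inequality (4) gives $J-B\le\lambda/2+C\lambda^2$.

Now assume $t>0$. For all $b$ and $\xi$ we have $g_t(b+\xi)\le2g_t(b)+2\xi^2/t^2$. Taylor's theorem therefore gives
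$$
\mathbf E\bigl[\varphi_t(\beta_l+Xu_l)-\varphi_t(\beta_l)\bigr]\le g_t(\beta_l)u_l^2+2u_l^4/t^2 .
$$
Because $|\beta_l|<1/2$ and $t\le1/8$, we also have $128\beta_l^2\le32g_t(\beta_l)$ and $96\le2/t^2$. Adding (5), and then applying Lemma 3 and (3), we get
$$
J\le33\sum_{l\ne i}g_t(\beta_l)u_l^2+\frac{4S^2}{t^2}\le33\Bigl(\lambda g+\frac{14\lambda^2}{t^2}\Bigr)+\frac{t^2g^2}{24}+\frac{8\lambda^2}{t^2}.
$$
Finally, $33\lambda g\le t^2g^2/24+6\cdot33^2\lambda^2/t^2$. Hence $J\le t^2g^2/12+C\lambda^2/t^2$, and (4) completes the proof. ∎

## 4 Counting Labelings

By Lemma 4, an exact rounding step with $m$ coordinates in play loses about $D/(2m)$ in entropy. We shall round exactly until only $M$ coordinates remain, for a loss of about $(D/2)\ln(n/M)$. After that we spend deficit instead.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $v_1,\dots,v_n$ be vectors in $\mathbb R^D$ with $n\ge D\ge1$, and let $M\ge0$ be an integer. Then $Q$ contains a set $P$ of at least*
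$$
2^n\left(c_0\min\left\{1,\sqrt{\max(M,D)/n}\right\}\right)^D
$$
*points, each of deficit at most $D+16\sqrt{DM}$, such that any two have strictly opposite signs in some coordinate.*

*If $M=0$, then in addition each point of $P$ has at most $D$ coordinates different from $\pm1$, and any two points have a coordinate in which one is $+1$ and the other is $-1$.*

*Proof.* Set
$$
t_m=\min\bigl\{1/8,\ D^{1/2}M^{1/4}m^{-3/4}\bigr\}\quad\text{for }1\le m\le M,
$$
and set $t_m=0$ for $m>M$. This sequence is nonincreasing, and its sum is at most $4\sqrt{DM}$. Write $\Phi(\beta,U)$ for $\Phi_t(\beta,U)$ with $t=t_{|U|}$, taking the value to be 0 when $U$ is empty.

We grow a binary tree whose nodes are pairs $(\beta,U)$, starting from $\beta=0$ and $U=\{1,\dots,n\}$. At each node we first discard from $U$ every index $l$ with $|\beta_l|\ge1/2$. If at most $600D$ indices remain, the node is a leaf. Otherwise we apply Lemma 4 with $m=|U|$ and $t=t_m$, and give the node the two children $(\beta^\pm,U\setminus i)$. We say that this step *decides* coordinate $i$.

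Let $N(\beta,U)$ be the number of leaves in the subtree of a node. We claim that
$$
\ln N(\beta,U)\ \ge\ \Phi(\beta,U)-R(|U|),\qquad\text{where } R(m)=600D\ln2+\sum_{600D<j\le m}\varepsilon(j,t_j). \tag{6}
$$
The proof is by induction on $|U|$. Discarding an index removes a negative term from $\Phi$. It can also increase $t_{|U|}$, but this cannot decrease the other terms. Since $R$ is nondecreasing, it suffices to prove (6) after the discards.

At a leaf, the right side of (6) is at most zero. At any other node, let $N_+$ and $N_-$ be the counts for the two children. By concavity of the logarithm,
$$
\ln(N_++N_-)\ge h(q)+q_+\ln N_++q_-\ln N_- .
$$
Apply the induction hypothesis to the children, and then use $t_{m-1}\ge t_m$ and (2). This proves (6).

Next we estimate $R(n)$. For $m>600D$ we have both $\lambda\le2D/m$ and $\lambda\le D/m+2D^2/m^2$. For $m\le M$ we have $1/t_m^2\le64+m^{3/2}/(D\sqrt M)$. Hence
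$$
\varepsilon(m,t_m)\le\begin{cases}D/(2m)+O(D^2/m^2)&\text{if }m>M,\\ O\bigl(D^2/m^2+D/\sqrt{mM}\bigr)&\text{if }m\le M.\end{cases}
$$
Summing over $600D<m\le n$ gives
$$
R(n)\le\frac D2\left(\ln\frac n{\max(M,D)}\right)_++O(D).
$$
The root has $\Phi=n\ln2$, so by (6) the tree has at least the stated number of leaves.

It remains to choose a point for each leaf $(\beta,U)$. Consider the points of $Q$ that equal $\beta$ in all coordinates decided on the path to this leaf. They form a nonempty polytope, and we put one of its vertices into $P$. At most $D$ undecided coordinates of this vertex lie strictly between $-1$ and $1$, since otherwise a linear dependence among their $v_l$ would let us move in both directions.

A coordinate decided when $|U|=m$ contributes at most $4t_m$ to the deficit, and each value of $m$ occurs at most once on a path. So the deficit is at most $D+16\sqrt{DM}$. The points chosen for two different leaves have opposite signs in the coordinate decided at their last common ancestor. If $M=0$, every decided coordinate is $\pm1$, which gives the additional assertions. ∎

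We can now answer the question from the introduction.

**Theorem 2.** *Let $n$, $d$, and $k$ be positive integers, and let $s=n-2k$. Let $f(n,d,k)$ be the minimum, over all choices of $n$ points in $\mathbb R^d$, of the fraction of labelings that are $(1/k)$-inseparable. If $s<d$, then $f(n,d,k)=0$. If $s\ge d$, then*
$$
(c\rho)^{d+1}\le f(n,d,k)\le(16\rho)^{d+1},\qquad\text{where }\rho=\min\left\{1,\frac{s+1}{\sqrt{n(d+1)}}\right\}
$$
*and $c>0$ is an absolute constant. The same statements hold if the points are required to be in general position.*

*Proof.* By Lemma 1, we are counting the labelings with $\Delta(y)\le s$.

Suppose $s<d$. Put $\min(n,d)$ points at distinct standard unit vectors and the rest at the origin. Every $\beta\in Q$ vanishes on the points at unit vectors, so $\sum_i|\beta_i|\le(n-d)_+<2k$. No labeling is inseparable.

Now suppose $s\ge d$, so that $n>D$. For the upper bound, divide the points as evenly as possible among the $D$ vertices of a simplex. The $D$ distinct vectors $v_i$ are linearly independent, so every $\beta\in Q$ sums to zero on each group. If $\beta$ agrees with $y$, the label sums $z_j$ of the groups therefore satisfy
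$$
\sum_j|z_j|\le\sum_i|y_i-\beta_i|=\sum_i(1-|\beta_i|).
$$
Lemma 2 and the inequality $s+D\le2(s+1)$ give the upper bound when $\rho<1$, and it is trivial when $\rho=1$. In both of these examples we may perturb the points into general position, because disjoint compact sets remain disjoint under small perturbations.

For the lower bound, apply Theorem 1 and choose a labeling that agrees with each point of $P$. These labelings are distinct.

If $s<2D$, take $M=0$. Each $\beta\in P$ has at least $n-D\ge2k-1$ coordinates equal to $\pm1$, so $k$ of these have the same sign. Since $\sum_i\beta_i=0$, it follows that $\sum_i|\beta_i|\ge2k$, and the deficit is at most $s$. Also $\sqrt{D/n}\ge\rho/2$, because $s+1\le2D$.

If $s\ge2D$, take $M=\lfloor(s-D)^2/(256D)\rfloor$. Again each deficit is at most $s$. Since $s-D\ge(s+1)/3$,
$$
\max(M,D)\ge\frac{M+1}2\ge\frac{(s-D)^2}{512D}\ge\frac{(s+1)^2}{68^2D}.
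$$
In both cases the lower bound holds with $c=c_0/68$. ∎

The case $M=0$ of Theorem 1 has two consequences that do not involve classifiers.

**Corollary 1.** *Let $n\ge D\ge1$.*

*(a) Every linear subspace of $\mathbb R^n$ of codimension $D$ meets at least $2^n(c_0\sqrt{D/n})^D$ pairwise disjoint faces of $[-1,1]^n$ of dimension at most $D$.*

*(b) For any $v_1,\dots,v_n\in\mathbb R^D$ of Euclidean length at most 1, independent uniform signs $y_i$ satisfy*
$$
\Pr\Bigl[\bigl\|\textstyle\sum_iy_iv_i\bigr\|\le\sqrt D\Bigr]\ \ge\ \bigl(c_0\sqrt{D/n}\bigr)^D .
$$

*Both bounds are optimal apart from the value of $c_0$.*

*Proof.* For (a), write the subspace as the set of linear dependences of $n$ vectors in $\mathbb R^D$. Take the smallest face of the cube containing each point of $P$.

For (b), round the coordinates of $\beta\in P$ independently to signs $y_i$ with means $\beta_i$. Then
$$
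\mathbf E\bigl\|\textstyle\sum_iy_iv_i\bigr\|^2=\sum_i(1-\beta_i^2)\|v_i\|^2\le D .
$$
So each of the disjoint faces in (a) has a vertex $y$ with $\|\sum_iy_iv_i\|\le\sqrt D$.

For optimality, divide the $v_i$ evenly among the standard unit vectors of $\mathbb R^D$. Every vertex of a face in (a) has $\sum_j|z_j|\le2D$, and every signing in (b) has $\sum_j|z_j|\le D$. Now apply Lemma 2. ∎

## 5 Discussion and Conclusions

We have given a soft margin counterpart of Cover's count. Inseparable labelings are forced to exist at $n=2k+d$, and they become the majority when $n-2k$ reaches the order of $\sqrt{nd}$. Between these thresholds their worst-case frequency grows like the $(d+1)$-st power of the number of spare points. The proof is constructive, with one least-squares computation for each branching step.

The exact value of $f(n,d,k)$ remains open. Points clustered at the vertices of a simplex are extremal up to a factor $2^{O(d)}$, and it would be interesting to know whether they are asymptotically extremal for fixed $d$.

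Bern and Eppstein normalize their separability measure for classes of equal size, and a permutation test would also fix the class sizes. Among such labelings we would expect the exponent $d+1$ to drop to $d$ once $s$ exceeds a constant multiple of $d$. Our proof does not give this, because it does not control the class sizes exactly.

Finally, one can ask the same question for $r$ classes whose reduced hulls must all share a point. The simplex example suggests the exponent $(r-1)(d+1)$. For $k=1$ this is the problem of counting Tverberg partitions, the subject of Sierksma's conjecture [7], so the dependence on $r$ is likely to be difficult.
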